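# SUPERLINEAR CONVERGENCE OF THE SQP METHOD FOR MIXED-CONSTRAINED ELLIPTIC OPTIMAL CONTROL PROBLEMS WITHOUT SEPARATION OF THE ACTIVE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilinear elliptic problems with boundary or distributed control and finitely many equi-directed mixed constraints are considered. The active sets may overlap, and the multiplier set may be infinite-dimensional. We assume a linearized Slater condition, quadratic growth, a Legendre condition and, for boundary control, piecewise continuous data. The SQP method, with localized subproblems but no stabilization, is shown to converge locally and two-step Q-superlinearly unless one of two explicit degeneracies occurs. The proof rests on unique continuation. Examples show that either degeneracy can cause linear convergence. They also show that, for distributed control, the order can be at most $4/3$ even with two affine constraints.

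## 1. INTRODUCTION

This paper deals with the problem

$$\text{Minimize } J(y,u):=\int_\Omega\phi(\xi,y)+\int_D\psi(\xi,y,u)\tag{P}$$

over $u\in L^\infty(D)$, subject to

$$Ay+d(\xi,y)=f+u_\Omega\ \text{ in }\Omega,\qquad \partial_ny+b(\xi,y)=u_\Gamma\ \text{ on }\Gamma=\partial\Omega,\tag{1.1}$$

$$g_i(\xi,y,u)\le0\quad\text{a.e. on }D,\quad i=1,\dots,s.\tag{1.2}$$

Either $D=\Gamma$ and $(u_\Omega,u_\Gamma)=(0,u)$, or $D=\Omega$ and $(u_\Omega,u_\Gamma)=(u,0)$.

We ask whether sequential quadratic programming (SQP) remains fast when several constraints are active, or nearly active, at the same points. Section 2 fixes the setting, and Section 3 studies the multipliers. The convergence theorem is proved in Section 4. Section 5 shows its limits.

Griesse, Metla and Rösch proved local quadratic convergence for boundary control in [9], and for distributed control with two affine constraints in [10]. Both papers, like the stability analysis [1], assume that the nearly active sets of different constraints are disjoint. This is the uniform linear independence condition for a scalar control. It forbids even a continuous passage from one active constraint to another, and it can only be checked once the solution is known. Without it the multipliers need not be unique [1], so that the approach through strong regularity is unavailable.

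The second-order hypotheses have since been weakened for pure control constraints, see Casas and Mateos [4]. In finite dimensions, SQP is fast under a second-order condition if the multiplier is unique [2]. For non-unique multipliers it can be slow, and the standard remedy is to modify the method [7, 11, 12, 18]. Stabilized methods in function spaces are analyzed in [17, 19].

We show that for (P) neither separation nor stabilization is needed. The general hypotheses are a Slater condition, quadratic growth, a Legendre condition and, for $D=\Gamma$, piecewise continuity of the data. Under them, Theorem 4.6 gives two-step Q-superlinear convergence in $H^1\times L^2$, except in two cases:

- two constraints are tangent, with different curvatures, on a set of positive measure;
- almost all of $D$ is active, and an associated linear problem has the eigenvalue zero.

No regularity of the active sets and no strict complementarity is required. For affine constraints the first case cannot occur. For control constraints combined with Lavrentiev-type constraints, neither can.

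The main new ingredient is Theorem 3.3. By unique continuation, the difference of two adjoint states and the state of a critical direction are never nonzero on a common set of positive measure. Hence the Hessian of the Lagrangian on the critical cone does not depend on the multiplier. To our knowledge, neither this fact nor a convergence theorem for (P) with non-unique multipliers and unstabilized subproblems was known.

The rate is weaker than in [9]. Proposition 5.1 shows that this is unavoidable for $D=\Omega$. We do not decide whether it is unavoidable for $D=\Gamma$.

## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded connected domain with $C^{1,1}$ boundary, and let $V=H^1(\Omega)$. The following hypotheses are those of [9].

**Assumption.**

**(A1)** The form $a[y,v]=(A_0\nabla y,\nabla v)_\Omega+(cy,v)_\Omega$ of $A$ is coercive on $V$. The matrix $A_0$ is symmetric, Lipschitz and uniformly positive definite. Moreover, $c\in L^\infty(\Omega)$ and $f\in L^N(\Omega)$.

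**(A2)** The functions $d,b$ are measurable in $\xi$ and $C^2$ in $y$, with $d_y,b_y\ge0$. They and their first two derivatives are bounded and Lipschitz on bounded sets, uniformly in $\xi$.

**(A3)** The functions $\phi,\psi,g_i$ have the same regularity with respect to $(y,u)$.

**(A4)** There is $m>0$ with $\psi_{uu}\ge m$ and $g_{i,u}\ge m$ everywhere.

Let $\Sigma$ be the disjoint union of $\Omega$ and $\Gamma$, with volume and surface measure. We write $d$ for the function on $\Sigma$ given by $d$ and $b$. Data on $\Omega$ or $D$ are extended to $\Sigma$ by zero, and $\|\cdot\|_q$ is the $L^q(\Sigma)$ norm, summed over components. The norm of $X_0=V\times L^2(D)$ is $\|\cdot\|$. For $D=\Omega$, homogeneous Dirichlet conditions are also allowed, with $V=H_0^1(\Omega)$ and $\Sigma=\Omega$.

For bounded $c_0\ge0$, let $S_{c_0}r\in V$ be the solution $y$ of
$$a[y,v]+(c_0y,v)_\Sigma=(r,v)_\Sigma\qquad\text{for all }v\in V,$$
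and put $P=S_0$. Equation (1.1) has a unique continuous weak solution. By the mean value theorem, the difference of two solutions is some $S_{c_0}$ applied to the difference of the right-hand sides.

**Lemma 2.1.** *The following holds uniformly for bounded families of $c_0\geq 0$.*

*(a) $S_{c_0}$ is symmetric and positive, and $|S_{c_0}r|\le P|r|$. It is bounded from $L^2(\Sigma)$ to $V$ and from $L^4(\Sigma)$ to a Hölder space on $\overline\Omega$. Moreover, $\|S_{c_0}r\|_V^2\le C\|r\|_1\|r\|_\infty$.*

*(b) $S_{c_0}$ extends to a compact operator on $L^1(\Sigma)$, and $P^4$ is bounded from $L^1(\Sigma)$ to $L^\infty(\Sigma)$.*

*Proof.* Positivity and the comparison follow by testing with negative parts. The Hölder estimate is classical, see [14]. Testing with the solution gives the remaining claims in (a). Since $S_{c_0}$ is symmetric and compact on $L^\infty$, it is compact on $L^1$ by Schauder's theorem. As $V\hookrightarrow L^4(\Sigma)$, the operator $P^2$ maps $L^2$ to $L^\infty$, and by duality $L^1$ to $L^2$. ∎

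We use two known unique continuation theorems. For (a) see [6, 8]. Part (b) follows from (a) and Li's theorem [13, Theorem 1.1(b)], by which the boundary zero set has dimension at most $N-2$.

**Lemma 2.2.** *(a) Let $O\subset\Omega$ be open and connected. If $0\not\equiv v\in H^2_{\rm loc}(O)$ and $|\operatorname{div}(A_0\nabla v)|\le C|v|$, then $v\neq0$ a.e. in $O$.*

*(b) Let $0\not\equiv v\in H^1(\Omega)$ solve $\operatorname{div}(A_0\nabla v)=c_1v$ in $\Omega$ and $\partial_nv=c_2v$ on a relatively open set $F\subset\Gamma$, with bounded $c_1,c_2$. Then $v\ne0$ a.e. on $F$.*

## 3. OPTIMALITY CONDITIONS

Fix a local solution $x^*=(y^*,u^*)$ in the sense of $L^\infty$. A star denotes evaluation at $x^*$. We put $S=S_{d_y^*}$ and $A_i=\{g_i^*=0\}$.

**Assumption (A5).** There are $\tau_0>0$ and $\hat u\in L^\infty(D)$ with $g_i^*+g_i'(x^*)(S\hat u,\hat u)\le-\tau_0$ for all $i$.

Let $\Lambda$ be the set of multipliers $\lambda=(p,\mu)$. That is, $0\le\mu_i\in L^\infty(D)$, $\mu_ig_i^*=0$, and

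$$p=-S\Big(\phi_y^*+\psi_y^*+\sum_ig_{i,y}^*\mu_i\Big),\qquad \pi_\lambda:=p-\psi_u^*=\sum_ig_{i,u}^*\mu_i\ \text{ on }D.\tag{3.1}$$

The next lemma is a uniform version of [9, Theorem 3.4], see also [15].

**Lemma 3.1.** *Under (A1)–(A5), $\Lambda$ is nonempty and convex. Every sequence in $\Lambda$ has a subsequence along which $p$ converges uniformly and $\mu$ converges weakly\* in $L^\infty$, with limit in $\Lambda$.*

*Proof.* By (A5), the reduced problem has nonnegative multipliers $\mu_i\in L^\infty(D)^*$. Testing the gradient equation with $\hat u$ bounds their norms. Testing it with $0\le\varphi\in L^\infty(D)$ and using (A4) gives, for $\bar\mu=\sum_i\mu_i$,

$$\langle\bar\mu,\varphi\rangle\le C\|\varphi\|_1+C\langle\bar\mu,P\varphi\rangle.\tag{3.2}$$

Apply (3.2) four times and use Lemma 2.1(b) to obtain $\langle\bar\mu,\varphi\rangle\le C\|\varphi\|_1$. Thus all multipliers are uniformly bounded functions. The rest follows from Lemma 2.1(a). ∎

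Choose $\lambda_n\in\Lambda$ whose $\mu$-components are $L^1$-dense among those of $\Lambda$, and put $\lambda^\circ=\sum_{n\ge1}2^{-n}\lambda_n\in\Lambda$. Define

$$E_i=\{\mu_i^\circ>0\}\subset A_i,\qquad E=\bigcup_iE_i,\qquad D_\tau=\{\pi_{\lambda^\circ}\ge\tau\}.$$

For every $\lambda\in\Lambda$, $\mu_i$ vanishes outside $E_i$. Furthermore,

$$\eta(\tau):=\sup_{\lambda\in\Lambda}\|\pi_\lambda\|_{L^\infty(D\setminus D_\tau)}\to0\quad\text{as }\tau\to0.\tag{3.3}$$

Indeed, finitely many $\pi_{\lambda_1},\dots,\pi_{\lambda_n}$ form an $\varepsilon$-net of $\{\pi_\lambda\}$ in $L^\infty$, and so $\pi_\lambda\le2^n\pi_{\lambda^\circ}+\varepsilon$.

The *slope* and *curvature* of the $i$-th constraint are

$$\beta_i=g_{i,y}^*/g_{i,u}^*,\qquad \kappa_i=\big(g_{i,yy}^*-2\beta_ig_{i,yu}^*+\beta_i^2g_{i,uu}^*\big)/g_{i,u}^*.$$

Let $M=\bigcup_{i,j}\big(E_i\cap E_j\cap\{\beta_i\ne\beta_j\}\big)$. Put $\beta=\beta_i$ on $E_i\setminus M$ and $\beta=0$ elsewhere.

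**Assumption.**

**(B1)** For all $i,j$, we have $\kappa_i=\kappa_j$ a.e. on $E_i\cap E_j\cap\{\beta_i=\beta_j\}$.

**(B2)** If both $D\setminus E$ and $M$ are null sets, then $y=-S(\beta y)$ has only the solution $y=0$.

**(B3)** If $D=\Gamma$ and $\Lambda$ is not a singleton, then $\psi_u$ and all $g_i$ are continuous on $(\Gamma\setminus\Gamma_0)\times\mathbb R^2$ for some closed null set $\Gamma_0$.

**(B4)** There are $\sigma,m_1>0$ such that $\psi_{uu}^*+\pi_\lambda g_{i,uu}^*/g_{i,u}^*\ge m_1$ a.e. on $\{g_i^*\ge-\sigma\}$, for all $i$ and all $\lambda\in\Lambda$.

**(B5)** There is $\alpha>0$ such that $J(x)\ge J^*+\alpha\|x-x^*\|^2$ for all admissible $x$ near $x^*$ in $L^\infty$.

**Remark 3.2.** Condition (B1) holds for affine constraints, and also if all $E_i\cap E_j$, $i\ne j$, are null sets. Condition (B2) holds if the inactive set has positive measure, or if all $g_{i,y}^*\ge0$. Condition (B4) holds if the $g_i$ are convex in $u$. The separation and second-order assumptions (A6), (A7) of [9] imply (B1)–(B5), by Proposition 3.7, Theorem 3.8 and Lemma 3.10 there.

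For $r=(r_0,\dots,r_s)\in Z:=L^1(\Sigma)\times L^1(D)^s$, set
$$\langle\lambda,r\rangle=(p,r_0)_\Sigma+\sum_i(\mu_i,r_i)_D.$$
For $h=(h_y,h_u)$ and $k$ in $X_0$, set

$$R(h,k)=\tfrac12\big(d_{yy}^*h_yk_y,\ g_1''(x^*)(h,k),\dots,g_s''(x^*)(h,k)\big)\in Z,\qquad R(h)=R(h,h).$$

The Hessian of the Lagrangian is then $\mathcal L_{xx}(x^*,\lambda)(h,h)=J''(x^*)(h,h)+2\langle\lambda,R(h)\rangle$. We introduce the subspace $T$ and the critical cone $\mathcal K$,

$$T=\{h\in X_0:\ h_y=Sh_u,\ \ h_u=-\beta_ih_y\text{ on }E_i\text{ for all }i\},$$
$$\mathcal K=\{h\in T:\ g_i'(x^*)h\le0\text{ on }A_i\text{ for all }i\}.$$

The constraints are called *explicit* if $g_{i,yu}\equiv g_{i,uu}\equiv0$ for all $i$.

**Theorem 3.3.** *Assume (A1)–(A5) and (B1)–(B3). For all $\lambda,\lambda'\in\Lambda$ and $h\in T$,*

$$(p-p')\,h_y=0\ \text{ a.e. on }\Sigma,\qquad\langle\lambda-\lambda',R(h)\rangle=0.$$

*If the constraints are explicit, then $\langle\lambda-\lambda',R(h,k)\rangle=0$ for all $k\in X_0$.*

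*Proof.* Let $\lambda\neq\lambda'$. Put $\varpi=p-p'$ and $\nu_i=g_{i,u}^*(\mu_i-\mu_i')$. By (3.1), $\varpi=\sum_i\nu_i$ on $D$ and $\varpi=-S(\sum_i\beta_i\nu_i)$. Together with the definition of $T$, this gives

$$\varpi=0\text{ on }D\setminus E,\quad\sum_i\beta_i\nu_i=\beta\varpi\text{ on }D\setminus M,\quad h_y=0\text{ on }M,\quad|h_u|\le C|h_y|\text{ on }E.\tag{3.4}$$

*Boundary control.* Let $\theta_i(\xi)$ solve $g_i(\xi,y^*(\xi),\theta_i)=0$, and put $\theta=\min_i\theta_i$. By (A4) and (B3), the set
$$F=\{\xi\in\Gamma\setminus\Gamma_0:\ p^\circ>\psi_u(\xi,y^*,\theta)\}$$
is relatively open. On $E$ we have $u^*=\theta$ and $\pi_{\lambda^\circ}>0$. Outside $E$ we have $p^\circ=\psi_u^*\le\psi_u(y^*,\theta)$. Thus $E=F$ up to a null set.

Suppose $h_y\not\equiv0$. By (3.4), $h_y$ satisfies a Robin condition with bounded coefficient on $F$. Lemma 2.2(b) gives $h_y\ne0$ a.e. on $E$, so $M$ is null. Then $\varpi=-S(\beta\varpi)$, which is a Robin problem on all of $\Gamma$. If $\varpi\not\equiv0$, then $\varpi\ne0$ a.e. on $\Gamma$ by Lemma 2.2(b). Hence $\Gamma\setminus E$ is null, contrary to (B2). So $h_y\equiv0$ or $\varpi\equiv0$.

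*Distributed control.* Interior regularity gives $h_y\in H^2_{\rm loc}$ and $\varpi\in W^{2,q}_{\rm loc}$ for all $q<\infty$. In particular, $\varpi\in C^1(\Omega)$. Consider the open set
$$O=\{\varpi\ne0\}\cup\{\nabla\varpi\ne0\}.$$
Since $\varpi\neq0$ a.e. in $O$, we have $O\subset E$ up to a null set. By (3.4) and Lemma 2.2(a), on each component $G$ of $O$ either $h_y\equiv0$ or $h_y\ne0$ a.e.

Suppose the second case occurs. Then $M\cap G$ is null, so $(A+d_y^*+\beta)\varpi=0$ in $G$. Both $\varpi$ and $\nabla\varpi$ vanish on $\partial G\cap\Omega$.

A continuous $v\in H^1_{\rm loc}(\Omega)$ that vanishes on $\partial G\cap\Omega$ satisfies $\nabla(\chi_Gv)=\chi_G\nabla v$. To see this, approximate $v$ by $\operatorname{sign}(v)(|v|-\varepsilon)_+$. Applying this to $\varpi$ and its first derivatives, we find
$$\chi_G\varpi\in H^2_{\rm loc}(\Omega),\qquad (A+d_y^*+\beta)(\chi_G\varpi)=0\ \text{ in all of }\Omega.$$
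By Lemma 2.2(a), $\Omega\setminus G$ is null. Thus $\Omega\setminus E$ and $M$ are null, and $0\neq\varpi=-S(\beta\varpi)$. This contradicts (B2). Hence $\varpi h_y=0$ in $\Omega$, and on $\Gamma$ by taking traces.

*The Hessian.* Since $h_u=-\beta_ih_y$ wherever $\nu_i\ne0$,

$$2\langle\lambda-\lambda',R(h)\rangle=\int_\Sigma d_{yy}^*\varpi h_y^2+\int_D\sum_i\nu_i\kappa_i\,h_y^2.$$

At a.e. point where $h_y\ne0$, all indices with $\xi\in E_i$ share the same slope. By (B1) they share the same curvature $\kappa$. So $\sum_i\nu_i\kappa_i=\kappa\varpi$ there, and both integrals vanish. For explicit constraints, the same computation applies with $h_yk_y$ in place of $h_y^2$. ∎

## 4. CONVERGENCE ANALYSIS

Throughout this section, (A1)–(A5) and (B1)–(B5) hold.

Let $X$ consist of the pairs $z\in(V\cap C(\overline\Omega))\times L^\infty(D)$ for which the residual of the weak form of (1.1) is a function $\mathcal C_0(z)\in L^\infty(\Sigma)$. Put $\mathcal C=(\mathcal C_0,g_1,\dots,g_s)$ and $\mathcal L(z,\lambda)=J(z)+\langle\lambda,\mathcal C(z)\rangle$. Replacing $d$ and the $g_i$ by their linearizations at $x$ defines $\mathcal C^x$.

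We write $r\preceq r'$ if $r_0=r_0'$ and $r_i\le r_i'$ for $i\ge1$. Admissibility then reads $\mathcal C(z)\preceq0$. The violation is measured by $[r]=|r_0|+\sum_{i\geq1}(r_i)_+$.

An *iterate* is $w=(x,\lambda)=(y,u,p,\mu)$ with $y,p\in V\cap C(\overline\Omega)$, bounded $u$ and $\mu$, and $\mu\ge0$. Its subproblem is

$$\text{Minimize }q_w(z):=J(x)+J'(x)(z-x)+\tfrac12\mathcal L_{xx}(w)(z-x,z-x)\tag{QP}$$

subject to $\mathcal C^x(z)\preceq0$ and $\|z_u-u\|_\infty\le\rho$.

The bound with fixed $\rho$ only localizes a possibly nonconvex problem, in the spirit of [16]. It will turn out to be inactive. A *successor* $w^+$ consists of any global solution $x^+$ of (QP), together with any associated adjoint state and multipliers for $\mathcal C^x(z)\preceq 0$.

We use the error measures

$$e=\|x-x^*\|,\qquad\delta=\|x-x^*\|_\infty,\qquad\zeta=\Big\|\sum_i\mu_i|x-x^*|\Big\|_\infty,$$

$$\omega(w)=e+\delta+\sum_i\|\mu_ig_i^*\|_\infty+\inf_{\lambda'\in\Lambda}\Big(\|p-p'\|_\infty+\Big\|\sum_ig_{i,u}^*\mu_i-\pi_{\lambda'}\Big\|_\infty+\sum_i\|P(\mu_i-\mu_i')\|_\infty\Big).$$

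Up to a constant, $\omega$ is dominated by the distance to $\{x^*\}\times\Lambda$ in the $H^1$ and $L^\infty$ norms. It is weaker than that distance, because the multipliers may jump where the active constraint changes.

A bound on $\omega$ bounds $\mu$ in $L^\infty$. If $\omega(w_n)\to0$, then a subsequence of $\lambda_n$ converges to an element of $\Lambda$ in the sense of Lemma 3.1. Moreover, $\mu_i\le\omega/\sigma$ where $g_i^*<-\sigma$. So (A4) and (B4) yield, for small $\omega$,

$$H:=\psi_{uu}(x)+\sum_i\mu_ig_{i,uu}(x)\ge\min\{m,m_1\}-C\omega\ge\tfrac12\min\{m,m_1\}.\tag{4.1}$$

**Proposition 4.1.** *There is $\rho_0>0$ with the following property. For each $\rho\in(0,\rho_0]$ there are $r_1,C>0$ and a nondecreasing function $\vartheta$ with $\vartheta(0+)=0$ such that every iterate with $\omega(w)\le r_1$ has a successor. Every successor satisfies $\|u^+-u\|_\infty<\rho$, $e^+\le Ce$, and*

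$$\zeta^+\le C\delta^2+\vartheta(e),\qquad\delta^+\le C(\zeta+\delta^2)+\vartheta(e),\qquad\omega^+\le C\delta+\vartheta(e).\tag{4.2}$$

*For each $\varepsilon>0$, all second successors satisfy $e^{++}\le\varepsilon e$ if $\omega(w)$ is sufficiently small.*

The proof compares the values of (P) and (QP) in three steps.

- Feasibility can be restored at a cost given by a maximum over $\Lambda$ (Lemmas 4.2 and 4.3). This is a version of the classical sensitivity formula [3] for residuals that are only partly compact.
- After one step the error is asymptotically in $T$. There the maximum does not depend on the multiplier, by Theorem 3.3 (Lemma 4.4).
- Consequently, the next subproblem inherits quadratic growth up to an error $o(e^2)$ (Lemma 4.5).

**Lemma 4.2.** *Let $\tilde{\mathcal C}$ be $\mathcal C$ or $\mathcal C^x$, let $z\in X$, and put $v=[\tilde{\mathcal C}(z)]$. If $\|x-x^*\|_\infty$, $\|z-x^*\|_\infty$ and $\|v\|_\infty$ are small, there is $\tilde z$ with $\tilde{\mathcal C}(\tilde z)\preceq0$ and*

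$$\|\tilde z-z\|_q\le C\|v\|_q\quad(q=1,\infty),\qquad\|\tilde z-z\|^2\le C\|v\|_1\|v\|_\infty.$$

*Proof.* Let $G_i(u)$ be the value of the $i$-th constraint at a control $u$ and its exact state for $\tilde{\mathcal C}_0$. Let $L$ be a local bound for the $y$-derivatives of the constraints. By Lemma 2.1, $G_i(z_u)\le v_0:=v+LPv$.

Put $Q=(L/m)P$ and $v_1=m^{-1}\sum_{j=0}^3Q^jv_0$. For $u'=z_u-v_1|_D$, (A4) gives

$$G_i(u')\le v_0-mv_1+LPv_1=Q^4v_0\le C_1\|v\|_1.$$

By (A5) and continuity, $G_i(u')+G_i'(u'')\hat u\le-\tau_0/2$ for all $u''$ near $u^*$. For small $t\ge0$ we obtain
$$G_i(u'+t\hat u)\le(1-t)G_i(u')-t\tau_0/2.$$
Take $t=2C_1\|v\|_1/\tau_0$, and let $\tilde z$ consist of $u'+t\hat u$ and its state. The estimates follow from Lemma 2.1. ∎

In the next three lemmas, $\omega(w_n)\to0$, $0<t_n\to0$ and $q_n=q_{w_n}$. A bounded sequence $r_n\in Z$ is called *tame* if $r_{0,n}$ converges in $L^1(\Sigma)$ and each $r_{i,n}$, $i\ge1$, converges in $L^1(D_\tau)$ for every $\tau>0$.

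**Lemma 4.3.** *Let $(F_n,\mathcal C_n)$ be $(J,\mathcal C)$ or $(q_n,\mathcal C^{x_n})$. Suppose that $z_n\in X$ tends to $x^*$ uniformly and that $\mathcal C_n(z_n)\preceq t_n^2r_n$, where $r_n$ is tame and $t_n^2\|r_n\|_\infty\to0$. Along a subsequence there are $\tilde z_n$ with $\mathcal C_n(\tilde z_n)\preceq0$, $\|\tilde z_n-z_n\|_\infty\to0$, $\|\tilde z_n-z_n\|=o(t_n)$ and*

$$F_n(\tilde z_n)\le F_n(z_n)+t_n^2\Big(\max_{\lambda\in\Lambda}\langle\lambda,r_n\rangle+o(1)\Big).$$

*Proof.* By a diagonal argument, it suffices to prove this with an arbitrarily small constant in place of $o(1)$. At points tending uniformly to $x^*$, the coefficients of $F_n'$ and $\mathcal C_n'$ tend uniformly to those of $J'(x^*)$ and $\mathcal C'(x^*)$. By Lemma 4.2, there is a constant $K$ such that a uniformly small violation $v$ can be removed at a cost of at most $K\|v\|_1$ in $F_n$.

*Step 1: $r_n$ converges in $Z$.* Choose a bounded $r$ within distance $\varepsilon$ of the limit. For $v\in L^\infty(D)$ put $k(v)=(S(v-r_0),v)$, and consider

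$$\Phi(v,\mu)=J'(x^*)k(v)+\sum_i\big(\mu_i,\,g_i'(x^*)k(v)+r_i\big)_D,\qquad0\le\mu_i\le K\chi_{A_i}.$$

Let $p$ be given by the first equation of (3.1). Then
$$\Phi(v,\mu)=\Big(\psi_u^*-p+\sum_ig_{i,u}^*\mu_i,\ v\Big)_D+\langle(p,\mu),r\rangle.$$
Thus $\inf_v\Phi=-\infty$ unless $(p,\mu)\in\Lambda$. The set of $\mu$ is convex and weakly\* compact, and $\Phi$ is affine in each variable. The minimax theorem therefore provides $k=k(v)$ with

$$J'(x^*)k+K\sum_i\int_{A_i}\big(g_i'(x^*)k+r_i\big)_+\le\max_{\Lambda}\langle\lambda,r\rangle+\varepsilon.\tag{4.3}$$

Put $z_n'=z_n+t_n^2k$. Its state residual is $t_n^2(r_{0,n}-r_0+o(1))$. Its $i$-th constraint is at most $t_n^2(r_{i,n}+g_i'(x^*)k+o(1))$, and it is eventually negative at a.e. point outside $A_i$. Since $r_n$ converges in $L^1$,

$$\limsup t_n^{-2}\big\|[\mathcal C_n(z_n')]\big\|_1\le\sum_i\int_{A_i}\big(g_i'(x^*)k+r_i\big)_++C\varepsilon.$$

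Also $F_n(z_n')=F_n(z_n)+t_n^2(J'(x^*)k+o(1))$. Lemma 4.2 applied to $z_n'$, together with (4.3), proves the claim.

*Step 2: the general case.* Fix $\tau>0$ and put
$$\varrho_n=m^{-1}\chi_{D\setminus D_\tau}\sum_{i\ge1}|r_{i,n}|,\qquad z_n''=z_n-t_n^2(S\varrho_n,\varrho_n).$$
Lemma 2.1(a) gives $\|z_n''-z_n\|_\infty\to0$ and $\|z_n''-z_n\|=o(t_n)$. By (A4), $\mathcal C_n(z_n'')\preceq t_n^2r_n''$, where

$$r_{0,n}''=r_{0,n}+o(1)S\varrho_n,\qquad r_{i,n}''=\chi_{D_\tau}r_{i,n}-(g_{i,y}^*+o(1))S\varrho_n,$$

and each $o(1)$ is uniform. Since $S$ is compact on $L^1$, a subsequence of $r_n''$ converges in $Z$. So Step 1 applies to $z_n''$.

Passing from $z_n$ to $z_n''$ changes $F_n$ by $-t_n^2(J'(x^*)(S\varrho_n,\varrho_n)+o(1))$. By (3.1), uniformly in $\lambda\in\Lambda$,

$$-J'(x^*)(S\varrho_n,\varrho_n)+\langle\lambda,r_n''\rangle=\langle\lambda,r_n\rangle+(\pi_\lambda,\varrho_n)_D-\sum_i(\mu_i,r_{i,n})_{D\setminus D_\tau}+o(1).$$

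The two middle terms are bounded by $C\eta(\tau)$, which is arbitrarily small by (3.3). ∎

A sequence $h_n$ is called *tangential* if $h_n\rightharpoonup h\in T$ in $X_0$ and $h_{n,u}\to h_u$ in $L^2(D_\tau)$ for every $\tau>0$. Such sequences form a vector space. Their state components converge strongly in $L^2(\Sigma)$.

**Lemma 4.4.** *(a) If $h_n$ is tangential, then $R(h_n)$ is tame and $\sup_{\lambda\in\Lambda}|\langle\lambda_n-\lambda,R(h_n)\rangle|\to0$.*

*(b) Suppose that $z_n\to x^*$ uniformly and*

$$\mathcal C^{x_n}(z_n)\preceq0,\qquad\|x_n-x^*\|+\|z_n-x^*\|\le Ct_n,\qquad q_n(z_n)\le J^*+Ct_n^2.\tag{4.4}$$

*Then $h_n=(z_n-x^*)/t_n$ has a tangential subsequence with limit in $\mathcal K$.*

*Proof.* (a) Tameness is immediate. On $D\setminus D_\tau$, both $\mu_i$ and $\mu_{i,n}$ are at most $C(\eta(\tau)+\omega(w_n))$. Hence $\langle\lambda_n-\lambda,R(h_n)-R(h)\rangle\to0$ uniformly in $\lambda$. Along any subsequence on which $\lambda_n$ converges to some $\lambda'\in\Lambda$, Theorem 3.3 gives
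$$\langle\lambda_n-\lambda,R(h)\rangle=\langle\lambda_n-\lambda',R(h)\rangle\to0.$$

(b) Taylor's formula gives $q_n(z_n)=J^*+t_nJ'(x^*)h_n+O(t_n^2)$ and

$$\mathcal C^{x_n}(z_n)=\mathcal C(x^*)+t_n\mathcal C'(x^*)h_n+r_n,\qquad\|r_n\|_1=O(t_n^2),\quad\|r_n\|_2=o(t_n).\tag{4.5}$$

Let $h$ be the weak limit of a subsequence. By (4.5), $h_y=Sh_u$ and $g_i'(x^*)h\le0$ on $A_i$.

Let $\gamma_{i,n}=-\mathcal C_i^{x_n}(z_n)\ge0$ be the slack. Stationarity of $\mathcal L(\cdot,\lambda^\circ)$ at $x^*$ yields
$$\sum_i(\mu_i^\circ,\gamma_{i,n})_D=q_n(z_n)-J^*+O(t_n^2)\le Ct_n^2.$$
As $\gamma_{i,n}\to0$ uniformly on $A_i$, it follows that $\int\mu_i^\circ\gamma_{i,n}^2=o(t_n^2)$. By (4.5), $\int\mu_i^\circ|g_i'(x^*)h_n|^2\to0$. Hence $h\in T$. Since $\sum_i\mu_i^\circ\ge\tau/C$ on $D_\tau$ and $h_{n,y}\to h_y$ in $L^2(\Sigma)$, we also get $h_{n,u}\to h_u$ in $L^2(D_\tau)$. ∎

For $z_n\to x^*$ uniformly and $\Delta_n=z_n-x_n$, Taylor's formula shows

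$$\begin{aligned}q_n(z_n)&=J(z_n)+\langle\lambda_n,R(\Delta_n)\rangle+o(\|\Delta_n\|^2),\\ \mathcal C(z_n)&=\mathcal C^{x_n}(z_n)+R(\Delta_n)+o(1)|\Delta_n|^2,\end{aligned}\tag{4.6}$$

where the last $o(1)$ is uniform on $\Sigma$.

**Lemma 4.5.** *Let $k_n=(x_n-x^*)/t_n$ be bounded in $X_0$. The following statements hold along subsequences.*

*(a) If $R(k_n)$ is tame, there are $\tilde z_n\to x^*$ uniformly with $\mathcal C^{x_n}(\tilde z_n)\preceq0$ and*
$$q_n(\tilde z_n)\le J^*+t_n^2\Big(\max_{\lambda\in\Lambda}\langle\lambda_n-\lambda,R(k_n)\rangle+o(1)\Big).$$

*(b) If $k_n$ is tangential and $z_n$ is as in Lemma 4.4(b), then*
$$q_n(z_n)\ge J^*+\alpha\|z_n-x^*\|^2-o(t_n^2).$$

*Proof.* (a) By (4.6) at the point $x^*$,
$$\mathcal C^{x_n}(x^*)\preceq t_n^2\big(-R(k_n)+o(1)|k_n|^2\big),\qquad q_n(x^*)=J^*+t_n^2\big(\langle\lambda_n,R(k_n)\rangle+o(1)\big).$$
Apply Lemma 4.3 to $(q_n,\mathcal C^{x_n})$.

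(b) By Lemma 4.4(b), we may assume that $l_n=(z_n-x_n)/t_n$ is tangential. By (4.6), $\mathcal C(z_n)\preceq t_n^2(R(l_n)+o(1)|l_n|^2)$. Lemma 4.3 for $(J,\mathcal C)$ yields admissible points $\tilde z_n$. By (B5) and (4.6),

$$J^*+\alpha\|\tilde z_n-x^*\|^2\le J(\tilde z_n)\le q_n(z_n)+t_n^2\Big(\max_{\Lambda}\langle\lambda-\lambda_n,R(l_n)\rangle+o(1)\Big).$$

The maximum tends to zero by Lemma 4.4(a), and $\|\tilde z_n-z_n\|=o(t_n)$. ∎

*Proof of Proposition 4.1.*

*Step 1: solvability and $e^+\le Ce$.* Apply Lemma 4.2 to $z=x^*$ and $\mathcal C^x$. If $\omega$ is small, depending on $\rho$, this produces a feasible point of (QP) with value at most $J^*+C_0e^2$. Here $C_0$ does not depend on $\rho$. By (4.1) and the compactness of $V\hookrightarrow L^2(\Sigma)$, $q_w$ is weakly lower semicontinuous. So (QP) has a solution.

Every $z$ with $\mathcal C_0^x(z)=0$ satisfies

$$z_y-y^*=S_{d_y(y)}\big(z_u-u^*+O(|y-y^*|^2)\big).\tag{4.7}$$

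We claim that there are $\rho_0,C>0$ such that $\|z-x^*\|\le Ce$ whenever
$$\omega(w)\le\rho_0,\qquad\mathcal C^x(z)\preceq0,\qquad\|z_u-u\|_\infty\le\rho_0,\qquad q_w(z)\le J^*+C_0e^2.$$
Otherwise there are such $w_n,z_n$ for $\rho_0=1/n$, with $t_n:=\|z_n-x^*\|>ne_n$. By (4.7), $z_n\to x^*$ in both norms. The sequence $(x_n-x^*)/t_n$ tends to zero and is thus tangential. Lemma 4.5(b) gives $\alpha t_n^2\le C_0e_n^2+o(t_n^2)$, a contradiction.

From now on, $\rho\le\rho_0$ is fixed. Constants may depend on $\rho$, but not on $r_1$.

*Step 2: multipliers of (QP).* By (4.7), Step 1 and interpolation, $\|y^+-y^*\|_\infty\le Ce^{1/2}$. Moreover,

$$\mathcal C_i^x(x^+)=g_i^*+g_{i,u}(x)(u^+-u^*)+O(\delta^2+e^{1/2}).\tag{4.8}$$

For a small fixed $t>0$ and small $\omega$, the control $u^*+t\hat u$ obeys the bound $\rho$. By (A5), it satisfies the linearized inequalities with margin $t\tau_0/2$. So there are multipliers $0\le\mu_i^+\in L^\infty(D)^*$. Testing with this control bounds the norms of all such multipliers.

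Let $B=\{u^+-u\ge-\rho/2\}$. By (4.8), all linearized constraints are uniformly negative outside $B$, so the $\mu_i^+$ vanish there. For bounded $\varphi\ge0$, the direction $-\chi_B\varphi$ is admissible for the bound $\rho$. Testing with it gives (3.2). Hence $\|\mu^+\|_\infty\le C$, and $p^+$ is bounded in $V$ and in a Hölder space.

The gradient condition states that

$$\Theta:=\psi_u(x)+\Big(\psi_u'(x)+\sum_i\mu_ig_{i,u}'(x)\Big)(x^+-x)-p^++\sum_ig_{i,u}(x)\mu_i^+$$

satisfies $\Theta\le0$ where $u^+>u-\rho$, and $\Theta\ge0$ where $u^+<u+\rho$.

*Step 3: the estimates (4.2).* It suffices to consider an arbitrary sequence of iterates with $\omega\le r_1$ and $e\to0$. We show that, along a subsequence, the bound $\rho$ is inactive and (4.2) holds with $o(1)$ in place of $\vartheta(e)$. Since $e\le\omega$, the assertion then follows after decreasing $r_1$. We omit the index.

Along a subsequence, $p^+\to\bar p$ uniformly and $\mu^+\rightharpoonup\bar\mu$ weakly\*. Both $x$ and $x^+$ are bounded and tend to $x^*$ in $L^2$. The bounded function $\Theta$ vanishes outside a set whose measure tends to zero. Passing to the limit in the optimality system of (QP) gives $\bar\lambda=(\bar p,\bar\mu)\in\Lambda$.

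Put $\varepsilon_1=\delta^2+o(1)$ and $\varepsilon_2=\zeta+\varepsilon_1$. Expanding $\Theta$, we find, uniformly on $D$,

$$\Theta=-\pi_{\bar\lambda}+\sum_ig_{i,u}(x)\mu_i^++H(u^+-u^*)+O(\varepsilon_2).\tag{4.9}$$

We distinguish four cases.

- On $\bigcup_iA_i$, feasibility and (4.8) give $u^+-u^*\le C\varepsilon_1$.
- Outside $\bigcup_iA_i$ we have $\pi_{\bar\lambda}=0$. If $u^+\ge u^*$ there, then $\Theta\le0$. So (4.1) and (4.9) give $u^+-u^*\le C\varepsilon_2$.
- Where some $\mu_i^+>0$, the left side of (4.8) vanishes. Hence $u^+-u^*\ge-C\varepsilon_1$.
- Where $\mu^+=0$ and $u^+\le u^*$, we have $\Theta\ge0$. So (4.9) gives $u^+-u^*\ge-C\varepsilon_2$.

Thus $\delta^+\le C\varepsilon_2$. Since $\zeta\le C\delta$, the bound $\rho$ is eventually inactive if $r_1$ is small. Then $\Theta=0$.

On $\bigcup_iA_i$, the first and third cases give $\mu_i^+|u^+-u^*|\le C\varepsilon_1$. Outside this set, (4.9) gives $\mu_i^+\le C\varepsilon_2$, so the product is at most $C\varepsilon_2^2$. Hence $\zeta^+\le C\delta^2+o(1)$.

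Finally, (4.8) and (4.9) bound $\|\mu_i^+g_i^*\|_\infty$ and $\|\sum_ig_{i,u}^*\mu_i^+-\pi_{\bar\lambda}\|_\infty$ by $C\delta+o(1)$. Also $P(\mu_i^+-\bar\mu_i)\to0$ uniformly. This proves the estimate for $\omega^+$.

*Step 4: two steps.* Suppose that $\omega(w_n)\to0$ and $e_n^{++}>\varepsilon e_n$. By Step 1, $t_n:=e_n>0$. By (4.2), $\omega(w_n^+)\to0$ and $\omega(w_n^{++})\to0$.

Lemma 4.4(b) shows that $(x_n^+-x^*)/t_n$ is tangential along a subsequence. Now apply Lemma 4.5 to the iterates $w_n^+$. By part (a) and Lemma 4.4(a), the value of their subproblem is at most $J^*+o(t_n^2)$. By part (b), it is at least $J^*+\alpha(e_n^{++})^2-o(t_n^2)$. Hence $e_n^{++}=o(t_n)$, a contradiction. ∎

The main result follows.

**Theorem 4.6.** *Assume (A1)–(A5) and (B1)–(B5), and let $\rho\in(0,\rho_0]$. There are $r,C>0$ such that the SQP iteration is well defined for every iterate $w^0$ with $\omega(w^0)\le r$. For every choice of successors, the following holds with $e_k=\|x^k-x^*\|$.*

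*(i) The bound $\rho$ is never active, and $\omega(w^k)\to0$. In particular, $x^k\to x^*$ uniformly. Also, $\sup_k\omega(w^k)$ tends to zero with $\omega(w^0)$.*

*(ii) We have $e_{k+1}\le Ce_k$ and*
$$e_{k+2}\le\varepsilon_ke_k\qquad\text{with }\varepsilon_k\to0.$$

*(iii) Suppose in addition that the constraints are explicit and that, for one $\lambda\in\Lambda$, $\mathcal L_{xx}(x^*,\lambda)(h,h)>0$ for all $h\in\mathcal K\setminus\{0\}$. Then*
$$e_{k+1}\le\varepsilon_ke_k\qquad\text{with }\varepsilon_k\to0.$$

*Proof.* Choose $r_2\le r_1$ such that $\omega\le r_2$ implies $\omega^+\le r_1$ and $e^{++}\le e/2$. As long as $\omega_k:=\omega(w^k)\le r_2$, Proposition 4.1 gives, for some $C_1\ge1$,

$$e_{k+1}\le C_1e_k,\qquad\omega_{k+1}\le C_1\delta_k+\vartheta(e_k),\qquad\delta_{k+2}\le C_1\delta_k^2+C_1\vartheta(C_1e_k).$$

Fix $\bar\delta>0$ with $2C_1\bar\delta\le\min\{1,r_2\}$. Take $r$ so small that $\omega_0,\omega_1\le\bar\delta$ and $C_1\vartheta(C_1^2r)\le\bar\delta/2$. By induction, $e_k\le C_1r$, $\delta_k\le\bar\delta$ and $\omega_k\le r_2$ for all $k$.

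Therefore $e_k\to0$ and $\delta_{k+2}\le\delta_k/2+o(1)$. So $\delta_k\to0$ and $\omega_k\to0$. Since $r_2$ may be arbitrarily small, (i) follows. Proposition 4.1 then gives (ii).

For (iii), let $\omega(w_n)\to0$ and $t_n=e_n>0$. Put $k_n=(x_n-x^*)/t_n$ and $h_n=(x_n^+-x^*)/t_n$. It suffices to find a subsequence with $h_n\to0$.

We may assume that $k_n\rightharpoonup k$, that $h_n\rightharpoonup h\in\mathcal K$ by Lemma 4.4(b), and that $\lambda_n$ converges to $\lambda'\in\Lambda$. For explicit constraints, $R$ involves only state components. Hence $R(k_n)$ and $R(h_n-k_n)$ converge in $Z$.

Let $\bar\lambda$ maximize $\langle\lambda'-\lambda,R(k)\rangle$ over $\Lambda$. Lemma 4.5(a) gives

$$q_n(x_n^+)\le J^*+t_n^2\big(\langle\lambda'-\bar\lambda,R(k)\rangle+o(1)\big).$$

On the other hand, feasibility and (4.6) give

$$\begin{aligned}q_n(x_n^+)&\ge q_n(x_n^+)+\langle\bar\lambda,\mathcal C^{x_n}(x_n^+)\rangle\\&=J^*+t_n^2\Big(\tfrac12\mathcal L_{xx}(x^*,\bar\lambda)(h_n,h_n)+\langle\lambda'-\bar\lambda,R(h-k)\rangle+o(1)\Big).\end{aligned}$$

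By Theorem 3.3, $\langle\lambda'-\bar\lambda,R(h-k)\rangle=\langle\lambda'-\bar\lambda,R(k)\rangle$. Therefore
$$\limsup\mathcal L_{xx}(x^*,\bar\lambda)(h_n,h_n)\le0.$$
This form is $\int_D\psi_{uu}^*h_u^2$ plus a weakly continuous one. By Theorem 3.3 it is positive on $\mathcal K\setminus\{0\}$. So $h=0$, and then $h_{n,u}\to0$ in $L^2(D)$. By (4.7), $h_n\to0$ in $X_0$. ∎

**Corollary 4.7.** *Assume (A1)–(A4), and (B3) if $D=\Gamma$. Let the constraints be affine with $g_{i,y}\ge0$. Then (i) and (ii) hold at every solution with quadratic growth, whatever its active sets. If the positivity condition in (iii) also holds, the convergence is Q-superlinear.*

*Proof.* Since $S$ is positive, (A5) holds with $\hat u=-1$. Remark 3.2 gives (B1), (B2) and (B4). ∎

## 5. EXAMPLES

We first show that quadratic convergence can fail. Let $D=\Omega=B_4\subset\mathbb R^3$ and $O=B_\pi$, with all balls centered at the origin. Choose a smooth $d_0$ with $d_0'\ge-1$ and $d_0(y)=y^2/2$ for $|y|\le1/2$. Consider

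$$\begin{gathered}\text{Minimize }\ \tfrac12\|y+3\chi_O\|_{L^2(\Omega)}^2+\tfrac12\|u-\chi_O\|_{L^2(\Omega)}^2\\ \text{subject to }\ -\Delta y+2y+\chi_{B_1}d_0(y)=u,\qquad\partial_ny=0,\\ u-3y\le\chi_{\Omega\setminus O},\qquad u-4y\le\chi_{\Omega\setminus O}.\end{gathered}\tag{5.1}$$

The point $x^*=0$ has the multiplier $p=0$, $\mu=(\chi_O,0)$. Its Lagrangian equals $J^*+\frac12\|y\|_{L^2(\Omega)}^2+\frac12\|u\|_{L^2(\Omega)}^2$. We take $A=-\Delta+1$ and $\hat u=2$. Then all hypotheses of Theorem 4.6(iii) hold.

For radial iterates near the solution, (QP) is strictly convex and has a radial solution. Averaging over rotations gives radial multipliers.

**Proposition 5.1.** *The multiplier of (5.1) at $x^*$ is unique. Let $w^0$ be radial, with $\omega(w^0)$ small and $y^0\not\equiv0$ in $B_1$, and choose radial multipliers in each step. Then there is $c>0$ with*

$$\|y^{k+1}\|_{L^2(B_1)}\ge c\,\|y^k\|_{L^2(B_1)}^{4/3}\qquad\text{for all }k.$$

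*In particular, $e_k\ge\exp(-C(4/3)^k)$, and the convergence is not even R-quadratic.*

The proof is given in the appendix.

**Remark 5.2.** Replace $3\chi_O$ by $\frac72\chi_O$ in the objective. Then every small $p\in C_c^\infty(O)$ is an adjoint state, with $\mu_2=\frac12-\Delta p-p$ and $\mu_1=1+p-\mu_2$ in $O$. Both $\Lambda$ and $\mathcal K$ are infinite-dimensional, and Theorem 4.6(iii) still applies.

Next we show that neither (B1) nor (B2) can be dropped. The halving of the error below is familiar from degenerate finite-dimensional programs [12, 18].

Let $\Omega$ be the unit disc and $D=\Gamma$, with the state equation $-\Delta y+y=0$, $\partial_ny=u$. Let $h$ solve $-\Delta h+h=0$, $\partial_nh=\gamma h$, and write $v=u-\gamma y$. As $u$ ranges over $L^\infty(\Gamma)$, $v$ ranges over the bounded functions orthogonal to the eigenspace of $\gamma$. In both examples, $x^*=0$ and

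$$y^k=2^{-k}\varepsilon h,\qquad u^k=\gamma y^k,\tag{5.2}$$

with arbitrarily small $\varepsilon>0$.

**Example 5.3 (tangency).** Let $h=1$ on $\Gamma$, and let $\chi$ be the indicator of a half circle. Take

$$J=\tfrac12\int_\Gamma(v-\chi)^2,\qquad g_1=v+\tfrac12y^2-(1-\chi),\qquad g_2=v-(1-\chi).$$

Condition (A5) holds with $\hat v=\frac12-\chi$. Put $p^k=0$ and $\mu^k=(2^{-k}\chi,(1-2^{-k})\chi)$.

**Example 5.4 (eigenvalue case).** Let $h=\cos\theta$ on $\Gamma$, where $\theta$ is the polar angle. Let $\chi$ be the indicator of $\{h>0\}$, and let $u_d=2(1-\chi)$. Take $s=1$ and

$$J=\tfrac12\int_\Gamma(v-u_d)^2,\qquad g_1=v+\tfrac12\chi y^2.$$

Condition (A5) holds with $\hat v=-1$. Put $p^k=2^{-k}h$ and $\mu_1^k=u_d+2^{-k}h$.

In both examples, every $\lambda^k$ belongs to $\Lambda$. The Hessian is
$$\int_\Gamma v^2+\int_\Gamma\chi\mu_1^ky^2.$$
It is coercive on the solutions of the state equation, because no eigenfunction vanishes on a half circle. So (B5) holds and all subproblems are strictly convex.

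At $x^{k+1}$ we have $v=0$ and $y^ky^{k+1}-\frac12(y^k)^2=0$, which gives feasibility and complementarity. Stationarity reduces to $\lambda^{k+1}\in\Lambda$ and the identity
$$\chi\big(\mu_1^k(y^{k+1}-y^k)+\mu_1^{k+1}y^k\big)=0.$$
Thus (5.2) is an SQP sequence, and it converges only linearly. All hypotheses of Theorem 4.6(iii) hold, except (B1) in Example 5.3 and (B2) in Example 5.4.

## APPENDIX A. PROOF OF PROPOSITION 5.1

Let $h=\sin r/r$. Then $-\Delta h=h$, and $c(\pi-r)\le h\le1$ in $O$.

For any $\lambda\in\Lambda$, the function $p\in C^1(\Omega)$ vanishes outside $O$ and solves $-\Delta p-p=\mu_2$ in $O$. Testing with $h$ gives $\mu_2=0$. Lemma 2.2(a) then gives $p=0$, so the multiplier is unique.

Consider one step, and put

$$\ell=\|y\|_{L^2(B_1)},\qquad n=\ell+\|p\|_{L^2(O)}+\Big(\int_O\mu_2h\Big)^{1/2},\qquad t=\ell^++\ell^2.$$

By Theorem 4.6(i), these quantities remain small. The constraints are inactive outside $O$. In $O$ we have $\mu_1^++\mu_2^+=1+p^+-u^+\in[\frac12,2]$.

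Write $y_-=\max\{-y,0\}$. It follows that $u^+=3y^+-y_-^+$ in $O$, and that $\mu_2^+\ge\frac12$ on $W=O\cap\{y^+<0\}$. The state and adjoint equations in $O$ become

$$-\Delta y^+-y^+=F-y_-^+,\qquad F=\chi_{B_1}\big(\tfrac12y^2-yy^+\big),\tag{A.1}$$

$$-\Delta p^+-p^+=\mu_2^++G,\qquad G=-y^+-3u^+-\chi_{B_1}\big(yp^++p(y^+-y)\big).\tag{A.2}$$

We have $\|F\|_{L^1}\le Ct$. Integrating (A.1) over balls bounds $(y^+)'$ on $[\frac12,1]$ by $Ct$. Together with $\ell^+\le t$ and Gronwall's lemma, this gives $\|y^+\|_{C^1[1,\pi]}\le Ct$.

In the outer shell,
$$-\Delta y^++2y^+=p^+,\qquad-\Delta p^++2p^+=-y^+,$$
with Neumann conditions at $r=4$. The radial solutions form a finite-dimensional space. If the Cauchy data of $y^+$ vanish at $r=\pi$, Green's formula gives $\int\big((y^+)^2+(p^+)^2\big)=0$ over the shell. Hence $|p^+(\pi)|+|(p^+)'(\pi)|\le Ct$.

*First estimate.* We claim

$$\ell^2\le Cn^+\ell^+.\tag{A.3}$$

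This is clear if $\ell^+\ge\ell/4$. Otherwise $\int hF\ge c\ell^2$, since $h\ge\sin1$ in $B_1$. Testing (A.1) with $h$ gives

$$c\ell^2\le\int_Wh|y^+|+4\pi^2y_-^+(\pi).$$

Since $\int_Wh\le2(n^+)^2$, the integral is at most $Cn^+t$. If $y^+(\pi)<0$, then $W$ contains a boundary layer of $O$ of thickness $\theta=y_-^+(\pi)/(Ct)\le 1$. Hence $c\theta^2\le\int_Wh$, and $y_-^+(\pi)\le Cn^+t$.

Thus $\ell^2\le Cn^+(\ell^++\ell^2)$, and (A.3) follows because $n^+$ is small. In particular, $t\le C\ell^+$, and $\ell_k>0$ for all $k$.

*Second estimate.* We have $\|G\|_{L^1(O)}\le C(\ell^++\ell n^++\ell n)$. Testing (A.2) with $h$ gives
$$\int_O\mu_2^+h\le\|G\|_{L^1(O)}+Ct.$$
Since $\mu_2^+\le2$ and $h\ge c(\pi-r)$, we also have $\|\mu_2^+\|_{L^1}\le C(\int_O\mu_2^+h)^{1/2}$.

Variation of constants for $rp^+$, starting at $r=\pi$, yields
$$r|p^+(r)|\le C\big(t+\|\mu_2^+\|_{L^1}+\|G\|_{L^1(O)}\big).$$
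The right-hand side therefore also bounds $\|p^+\|_{L^2(O)}$, up to a constant. Combining these estimates with Young's inequality and $\ell^2\le C\ell^+$, we obtain

$$(n^+)^2\le C(\ell^++\ell n).\tag{A.4}$$

*Conclusion.* Put $Z_k=n_k^2/\ell_k$. By (A.3),
$$\ell_k^2\le CZ_{k+1}^{1/2}\ell_{k+1}^{3/2},\qquad\text{and so}\qquad\ell_k^{3/2}\le CZ_{k+1}^{3/8}\ell_{k+1}.$$
Inserting this into (A.4) gives $Z_{k+1}\le C+CZ_k^{1/2}Z_{k+1}^{3/8}$. Hence $Z_{k+1}\le C(1+Z_k^{4/5})$, and $Z_k$ is bounded. Therefore $\ell_k^2\le C\ell_{k+1}^{3/2}$, which is the assertion. ∎
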